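# What Should We Ask a Noisy Bayesian: A Choice, a Shortlist or a Probability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which question best reveals the beliefs of a subject who makes logit decision errors, as in the structural model of Mu, Rawat, Rust, Zhang and Zhong (2025). Given a prize $R$ and a noise scale $\sigma$, we minimize worst-case mean squared error over all menus of answers and all payment rules. With two bingo cages, asking only which cage is more likely is exactly optimal if and only if $R/\sigma\le 2\operatorname{arccosh}(1+\sqrt5)\approx 3.69$. This range contains their pooled estimate for human subjects. With $n$ cages and high noise, asking for a shortlist is exactly optimal. As $n$ grows, we determine the minimal error up to a factor $1+o(1)$, uniformly over all noise levels. At low noise it is $(\sigma/R)\log n$, and it is attained by an explicit proper scoring rule that does not depend on $\sigma$. The quadratic scoring rule has low-noise error $(\sigma/R)(n-1)$.

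## 1 Introduction

We ask how an experimenter with a fixed prize should question a subject whose decisions are noisy. The problem comes from Mu et al. (2025), who compare humans and ChatGPT in two kinds of bingo cage experiment. In the design of El-Gamal and Grether (1995), the subject names the cage more likely to have produced a sample. In the design of Holt and Smith (2009), she reports a probability and is paid by the Becker–DeGroot–Marschak (BDM) mechanism.

Mu et al. estimate substantial logit noise in the binary choices and find that these choices say little about beliefs. They therefore turn to the reported probabilities. They remark that BDM may add decision noise of its own, but they analyze the reports with $\sigma=0$. Suppose instead that the subject brings the same noise to both tasks. Which task reveals more, and is there a better question than either?

Our first finding is that the binary choice can be the best of all possible questions. This happens exactly when $\sigma/R$ is at least $0.2713\ldots$, and their pooled California estimate is $0.38$. At that estimate the worst-case error of BDM is about twice as large or more, however its reports are corrected. With two cages, no strictly proper scoring rule with a continuum of reports is optimal at any noise level.

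Our second finding concerns many hypotheses, as in the problem of differential diagnosis that motivates their study. At high noise the best question asks for a shortlist and pays if the truth is on it. For large $n$, one formula covers every noise level. The minimal error is asymptotically the worst-case error from learning every probability above $(\sigma/R)\log n$ and ignoring the rest. The choice of question matters a great deal here. With 100 hypotheses and low noise, the quadratic scoring rule needs more than 13 times the prize to match the best question.

Two bodies of work are closest to ours. The first optimizes scoring rules to encourage the acquisition of information (Osband, 1989; Neyman, Noarov and Weinberg, 2021; Chen and Yu, 2021; Li, Hartline, Shan and Wu, 2022). Li et al. show that a simple bet is optimal in one dimension, and that averaging separate scores can lose a factor linear in the dimension. Their forecasters report without error, so any strictly proper rule reveals their beliefs exactly. The second is experimental. It develops rules that pay in lottery tickets (Hossain and Okui, 2013) and documents that subjects often miss the optimal report (Danz, Vesterlund and Wilson, 2022). To our knowledge, the design problem with logit errors in the report has not been solved before, even for two outcomes.

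Section 2 sets up the problem and its dual. Section 3 treats two cages, Section 4 treats many, and Section 5 concludes. Proofs are in the appendices.

## 2 Belief Elicitation Background

### 2.1 Questions, Readings and Loss Functions

There are $n\ge2$ cages. The subject's belief is a point $q$ of the probability simplex $\Delta\subset\mathbb R^n$. It already includes any biases and calculation errors, on which we place no restriction. Write $a=R/\sigma>0$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the vertices of $\Delta$.

**Definition 1. Question.** A question is a probability space $(\Omega,\mu)$ of answers and a measurable map $x:\Omega\to[0,1]^n$. Answer $\omega$ wins the prize with probability $x_i(\omega)$ if cage $i$ was used. The subject answers according to
$$
P_q(d\omega)\propto e^{a\,q\cdot x(\omega)}\mu(d\omega). \tag{1}
$$

For a finite list with equal weights, (1) is the multinomial logit. In general it is the continuous logit of Ben-Akiva, Litinas and Tsunokawa (1985). The measure $\mu$ records how much of the list or slider each answer occupies. Three examples have uniform $\mu$:

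- The **binary question** has $n=2$ and two answers, with $x=(1,0)$ and $x=(0,1)$. Here (1) is the structural logit of Mu et al.
- **BDM** has $n=2$, answers $p\in[0,1]$, and $x(p)=\big(p+\frac{1-p^2}{2},\frac{1-p^2}{2}\big)$.
- The **quadratic rule** has answers $p\in\Delta$ and $x_i(p)=1-\frac12\|p-\mathbf e_i\|^2$.

The definition also covers a battery of questions, one of which is drawn afterwards for payment. Independent logit answers to its parts have the joint law (1) on the product space.

**Definition 2. Reading and Loss.** A reading is a measurable estimate $r:\Omega\to\Delta$ of the belief. Its loss is $L(q)=E_q\|r-q\|^2$. The minimal loss is
$$
M_n(a)=\inf_{\text{questions, readings}}\ \max_{q\in\Delta}L(q).
$$
A question is *optimal* if it attains $M_n(a)$ with some reading.

### 2.2 Duality and Two Benchmarks

For a probability measure $\rho$ on $\Delta$, let $\rho_x(dq)\propto e^{a\,q\cdot x}\rho(dq)$. Let $V(\rho_x)$ be the sum of the variances of $q_1,\dots,q_n$ under $\rho_x$.

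**Lemma 1. Duality.** *An optimal question exists, and*
$$
M_n(a)=\max_\rho\ \min_{x\in[0,1]^n}V(\rho_x). \tag{2}
$$
*The maximizers $\rho$ form a convex set. For any maximizer and any optimal question and reading, $L(q)=M_n(a)$ for $\rho$-almost every $q$, and $V(\rho_{x(\omega)})=M_n(a)$ for $\mu$-almost every $\omega$.*

Thus each choice of $\rho$ gives a lower bound for all questions at once. The proof clears denominators to obtain a zero-sum game, a device that goes back to von Neumann (1945).

**Lemma 2. The standard rules.** *The quadratic rule with $r=p$ has loss at most $(n-1)/a$. For fixed $n$ and $a\to\infty$, its worst-case loss under the best reading is $(1+o(1))(n-1)/a$. For $n=2$, BDM at $a$ has the same distribution of reports as the quadratic rule at $a/2$.*

The last statement restates the known fact that BDM provides half the incentives of the quadratic rule (see e.g. Healy and Leo, 2025). Both lemmas are proved in Appendix A.

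## 3 Optimal Questions with Two Cages

### 3.1 Binary Choices versus Reported Probabilities

Let $a^*=2\operatorname{arccosh}(1+\sqrt5)=3.685\ldots$

**Theorem 1. Two cages.**

*(a) The binary question is optimal if and only if $a\le a^*$. In that range,*
$$
M_2(a)=\begin{cases}\frac12\operatorname{sech}^2(a/2)&\text{if }\cosh(a/2)\le\sqrt2,\\[3pt] \frac18\coth^2(a/2)&\text{if }\sqrt2\le\cosh(a/2)\le1+\sqrt5.\end{cases}
$$

*(b) For every $a$ and every optimal question, $x_1-x_2$ takes finitely many values outside a $\mu$-null set. Hence no strictly proper scoring rule with atomless $\mu$ is optimal.*

*(c) For every $a$, we have $(\sqrt a+\sqrt2)^{-2}\le M_2(a)\le 1/a$.*

The proof is in Appendix B. Its two- and three-point measures are analogous to those of Casella and Strawderman (1981) for a bounded normal mean. Part (b) uses the analyticity argument familiar from Ghosh (1964).

By Lemma 2, the worst-case loss of BDM is at least $M_2(a/2)$. So for $a\le2a^*$, the binary question with half the prize does at least as well as BDM with the whole prize. At $\sigma/R=0.38$, with the same prize in both tasks, the binary question has worst-case loss $0.167$ and BDM has at least $0.333$.

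### 3.2 Repeated Answers

An experimenter who will pool many answers given at the same belief may care about Fisher information instead. Let $I(q)$ be the information about $q_1$ in one answer. This design problem turns out to be the dual of the first.

**Corollary 1. Reciprocity.** *The maximum of $\min_q I(q)$ over all questions is $2a^2M_2(a)$. It is attained by the question with $\Omega=\Delta$ and $x(\omega)=\omega$, whose weights $\mu$ are any maximizer $\rho$ in (2).*

When $\sqrt2<\cosh(a/2)\le1+\sqrt5$, this gives three answers: the first cage, the second cage, and a fair lottery. At $\cosh(a/2)=2$, which corresponds to $\sigma/R\approx0.380$, their weights are $\frac14,\frac14,\frac12$. This is the same as asking the binary question twice and paying for one answer at random.

### 3.3 Conclusions from the Two-Cage Problem

> 1. At high noise, no menu or payment rule has a smaller worst-case loss than a binary choice.
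> 2. An exactly optimal question is always coarse.
> 3. As noise vanishes, the quadratic rule is optimal to first order and BDM has twice the minimal loss.

## 4 Optimal Questions with Many Cages

### 4.1 Shortlists

In the *shortlist question of size $m$*, the answers are the $m$-element sets of cages, equally weighted. The subject wins if her set contains the true cage. Define
$$
\Gamma(m)=\frac{me^{2a}+n-m}{(me^a+n-m)^2}.
$$

**Theorem 2. High noise.** *Suppose $(a-1)(e^a-1)\le n$, and let $m$ maximize $\Gamma$ over $\{1,\dots,n-1\}$. Then the shortlist question of size $m$ is optimal, and $M_n(a)=1-\Gamma(m)$.*

The proof is in Appendix C. For $n\ge3$ the hypothesis holds whenever $a\le\log n-\log\log n$. The function $\Gamma$ increases up to $n/(e^a+1)$ and then decreases, so the best size is an integer adjacent to this number.

The same size appears in the subset selection mechanism of local differential privacy (Wang et al., 2016; Ye and Barg, 2018). There each respondent holds a single category. Here she holds an arbitrary probability vector.

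### 4.2 The Minimal Loss at Every Noise Level

For $\tau>0$, put $J=\lfloor1/\tau\rfloor$ and
$$
\Psi(\tau)=J\tau^2+(1-J\tau)^2 .
$$
This is the largest possible sum of squares of numbers in $[0,\tau]$ whose sum is at most 1. It is therefore the worst-case error from setting all probabilities of size at most $\tau$ to zero. It equals 1 for $\tau\ge1$, and $\Psi(\tau)\sim\tau$ as $\tau\to0$.

**Theorem 3. Many cages.** *For all $n\ge2$ and all $a,\ell,\lambda>0$,*
$$
\frac{n-1}{n-1+e^{\ell}}\,\Psi\!\left(\frac{\ell}{a}\right)\ \le\ M_n(a)\ \le\ \frac{\lambda}{a}\left(1+\frac{n}{e^\lambda-1}\right). \tag{3}
$$
*Moreover,*
$$
\lim_{n\to\infty}\ \sup_{a>0}\ \left|\frac{M_n(a)}{\Psi\big((\log n)/a\big)}-1\right|=0. \tag{4}
$$

The proof is in Appendix D. The lower bound scatters equal pieces of probability over random cages, in the spirit of the sparse priors of Donoho and Johnstone (1994). The upper bounds come from explicit questions.

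The quadratic rule is already inefficient for small $n$. Taking $\lambda=1.5$ gives $M_5(a)<3.7/a$, against its low-noise loss of $4/a$. Taking $\lambda=6$ gives $M_{100}(a)<7.5/a$, against $99/a$.

### 4.3 Accounting for Unknown Noise

The questions used to prove Theorem 3 have weights that depend on $a$. Mu et al. find that $\sigma$ varies considerably across subjects, so it is useful to have one question for everyone.

Let $n\ge3$, and put $\epsilon=1/(n\log n)$, $\lambda=\log(1+1/\epsilon)$ and $\kappa=\sqrt{\log n}$. The subject reports $p\in[0,1]^n$ subject to $\sum_jp_j\le\kappa$. The weights are $\mu(dp)\propto\prod_j(p_j+\epsilon)^{-2}\,dp$, and the payment rule is
$$
x_i(p)=\frac1{\lambda+\kappa}\left[\kappa+\log\Big(1+\frac{p_i}{\epsilon}\Big)-\sum_j\Big\{p_j-\epsilon\log\Big(1+\frac{p_j}{\epsilon}\Big)\Big\}\right]. \tag{5}
$$
The reading is the Euclidean projection of $p$ onto $\Delta$.

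The weights are uniform in the variables $N_j=1/(p_j+\epsilon)$. So the subject has one ordinary slider per cage, marked "one chance in $N$", and is paid by a shifted logarithmic score.

**Theorem 4. A rule that does not depend on the noise.** *Rule (5) takes values in $[0,1]$, and $p=q$ is the unique report maximizing the expected payment. As $n\to\infty$, its loss is at most $(1+o(1))(\log n)/a$, uniformly in $a>0$ and $q\in\Delta$.*

The proof is in Appendix E. By (4), this rule is asymptotically optimal whenever $n\to\infty$ and $a/\log n\to\infty$.

### 4.4 Conclusions from the Many-Cage Problem

> 1. When $R/\sigma$ is somewhat below $\log n$, a shortlist is exactly optimal.
> 2. The minimal loss tends to zero if and only if $R/(\sigma\log n)\to\infty$.
> 3. At low noise, the prize needed for a given accuracy grows logarithmically in the number of hypotheses. Under the quadratic rule it grows linearly.

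## 5 Conclusion

Once decision noise affects every kind of answer, a request for a probability need not reveal more than a request for a choice. We have found the exact optimum at high noise, and the first-order optimum both for two cages at low noise and for many cages at all noise levels.

These results have limits. We assume that (1) holds with the same $\sigma$ across questions. A subject who tells the truth because she is instructed to can do better than the model allows, so the numerical comparison in Section 3.1 is a prediction to be tested. We also consider a single posted menu and do not treat random assignment of menus. Finally, outside the ranges of Theorems 1(a) and 2 we have no closed form for $M_n(a)$, and our bounds converge slowly in $n$.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** A question and reading affect the loss only through the law $\gamma$ of $(x,r)$ under $\mu$. Every Borel probability measure on $[0,1]^n\times\Delta$ arises in this way. Define
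$$
K_v(x,r;q)=\big(\|r-q\|^2-v\big)e^{a\,q\cdot x}.
$$
Multiplying by the positive normalizing constants gives two equivalences:
$$
\max_qL(q)\le v\iff\int K_v\,d\gamma\le0\ \text{ for all }q, \tag{6}
$$
$$
\min_xV(\rho_x)\ge v\iff\int K_v\,d\rho\ge0\ \text{ for all }(x,r). \tag{7}
$$
For (7), note that the mean of $\rho_x$ lies in $\Delta$ and minimizes $\int\|r-q\|^2d\rho_x$.

A zero-sum game with a continuous payoff on compact metric strategy spaces has a value and optimal mixed strategies (Glicksberg, 1952). Let $g(v)$ be the value for the payoff $K_v$, where $\gamma$ minimizes and $\rho$ maximizes. Since $1\le e^{a\,q\cdot x}\le e^a$, the function $g$ is continuous and strictly decreasing. Also $g(0)\ge0\ge g(2)$, so $g$ has a unique zero $v^*$.

The optimal strategies at $v^*$ satisfy (6) and (7) with $v=v^*$. Conversely, (6) implies $g(v)\le0$ and hence $v\ge v^*$, while (7) implies $v\le v^*$. So both sides of (2) equal $v^*$ and are attained. The maximizers form a convex set because (7) is linear in $\rho$.

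For optimal $\gamma$ and $\rho$, the integral $\iint K_{v^*}\,d\gamma\,d\rho$ is both nonpositive and nonnegative. The integral inequalities in (6) and (7) are therefore equalities almost everywhere, which gives the last assertion. ∎

**Lemma 2.** Suppose $p$ has density proportional to $e^{-b\|p-q\|^2/2}$ on a $d$-dimensional convex polytope containing $q$. The field $(p-q)e^{-b\|p-q\|^2/2}$ has nonnegative outward flux, so the divergence theorem gives
$$
E\|p-q\|^2\le d/b. \tag{8}
$$
For the quadratic rule, $q\cdot x(p)=\frac12(1+\|q\|^2)-\frac12\|p-q\|^2$. The report is thus $N(q,I/a)$ on the affine hull of $\Delta$, conditioned to lie in $\Delta$. Inequality (8) gives the upper bound.

For the lower bound, fix a small closed cube in the relative interior of $\Delta$, in orthonormal coordinates. Give the coordinates independent smooth priors supported in the cube, each with finite Fisher information $\mathcal I$. In the unconditioned normal model, the van Trees inequality (Gill and Levit, 1995) says that every estimator has Bayes risk at least $1/(a+\mathcal I)$ per coordinate. Conditioning on $\Delta$ changes the law by an exponentially small amount in total variation, uniformly on the cube, and the squared error is at most 2. So every reading has worst-case loss at least $(n-1)/(a+\mathcal I)-o(1/a)$.

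Finally, let $n=2$ and ignore terms that do not involve the report. The expected payment is $-(p_1-q_1)^2$ under the quadratic rule and $-\frac12(p-q_1)^2$ under BDM. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Put $t=q_1-q_2$, $s=x_1-x_2$, $\hat t=r_1-r_2$, $T=a/2$ and $C=\cosh T$. Then
$$
a\,q\cdot x=T(x_1+x_2)+Tst,\qquad \|r-q\|^2=\tfrac12(\hat t-t)^2 .
$$
So $v=2M_2(a)$ is the minimal worst-case mean squared error for $t$. By Lemma 1,
$$
v=\max_\rho\min_{|s|\le1}D_\rho(s), \tag{9}
$$
where $\rho$ is a measure on $[-1,1]$ and $D_\rho(s)$ is the variance of the law proportional to $e^{Tst}\rho(dt)$.

**Part (a).** We first find the best reading of the binary question. By reflection symmetry and convexity of the loss, it suffices to consider $\hat t=\pm c$. A negative $c$ is worse than $c=0$. For $c\ge0$, the error is
$$
t^2-2ct\tanh(Tt)+c^2\ \le\ c^2+t^2(1-2c\tanh T), \tag{10}
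$$
by concavity of $\tanh$ on $[0,\infty)$. Equality holds at $t=0,\pm1$, and only there if $c>0$. The worst-case error is therefore $\max\{c^2,\ c^2+1-2c\tanh T\}$. Minimizing over $c$ gives:

- if $C\le\sqrt2$, then $c=\tanh T$ and the error is $1/C^2$;
- if $C\ge\sqrt2$, then $c=\frac12\coth T$ and the error is $c^2=C^2/(4(C^2-1))$.

Next let $\rho$ have masses proportional to $\frac12,w,\frac12$ at $-1,0,1$. With $y=\cosh(Ts)\in[1,C]$,
$$
D_\rho(s)=\frac{y}{w+y}-\frac{y^2-1}{(w+y)^2}=\frac{wy+1}{(w+y)^2}.
$$
Taking $w=0$ gives $v\ge1/C^2$, which proves optimality for $C\le\sqrt2$.

For $C\ge\sqrt2$, let $c=\frac12\coth T$ and $w_0=C-2/C\ge0$. Expanding the squares shows that
$$
c^2(w+C)^2-(wC+1)=c^2(w-w_0)^2. \tag{11}
$$
With $w=w_0$ we get $D_\rho(\pm1)=c^2$, and
$$
D_\rho(0)=\frac{C}{(C+2)(C-1)}\ge c^2\iff C^2-2C-4\le0\iff C\le1+\sqrt5. \tag{12}
$$
The function $w_0y+1-c^2(w_0+y)^2$ is concave in $y$. If $C\le1+\sqrt5$, it is nonnegative at both ends of $[1,C]$ and hence throughout. So $v\ge c^2$ and the binary question is optimal.

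Now let $C>1+\sqrt5$, and suppose the binary question is optimal. Then $v=c^2$. By the equality cases of (10) and Lemma 1, every maximizer in (9) is supported on $\{-1,0,1\}$. Averaging one with its reflection gives a symmetric maximizer, which is not a point mass because $v>0$. By (11), the requirement $D_\rho(1)\ge c^2$ forces $w=w_0$. Then (12) gives $D_\rho(0)<c^2$, a contradiction.

**Part (b).** Fix a maximizer $\rho$. The function $D_\rho$ is real analytic on $\mathbb R$. Its integral is at most $2/T$, because $TD_\rho$ is the derivative of a mean lying in $[-1,1]$. Since $v\ge1/C^2>0$, it is not identically $v$. So it equals $v$ at finitely many points of $[-1,1]$. By Lemma 1, $s(\omega)$ lies in this finite set almost surely.

For a strictly proper rule, adding the two strict incentive constraints for reports $p\ne p'$ gives $(p-p')(s(p)-s(p'))>0$. So $s$ is injective, and its law is atomless whenever $\mu$ is.

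**Part (c).** The upper bound is in Lemma 2. For the lower bound, take an optimal question and reading, and put $f(t)=E_t\hat t$ and $u(t)=E_ts$. Differentiating (1) gives $f'=T\operatorname{Cov}_t(\hat t,s)$ and $u'=T\operatorname{Var}_t(s)$. Hence $(f')^2\le Tv\,u'$. We also have $|f(t)-t|\le\sqrt v$ and $u(1)-u(-1)\le2$. By Cauchy–Schwarz,
$$
2-2\sqrt v\ \le\ f(1)-f(-1)\ \le\ \sqrt{Tv}\int_{-1}^1\sqrt{u'}\,dt\ \le\ 2\sqrt{Tv}.
$$
Thus $v\ge(1+\sqrt T)^{-2}$, which is the stated bound. ∎

**Corollary 1.** From (1), $I(q)=a^2\operatorname{Var}_q(s)$. If $\rho$ is the law of $s$ at $t=0$, then its law at $t$ is proportional to $e^{Tts}\rho(ds)$. So $I(q)=a^2D_\rho(t)$. Every $\rho$ on $[-1,1]$ arises from the question with answers $x=(\frac{1+s}2,\frac{1-s}2)$ and weights $\rho$. Maximizing $\min_qI(q)$ is therefore problem (9) multiplied by $a^2$. ∎

## Appendix C: Proof of Theorem 2

**Lower bound.** Let $\rho$ be uniform on the vertices of $\Delta$. With $y_i=e^{ax_i}$,
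$$
V(\rho_x)=1-\|y\|^2\Big/\Big(\sum_iy_i\Big)^2 .
$$
The ratio $\|y\|/\sum_iy_i$ has convex sublevel sets, so its maximum on $[1,e^a]^n$ is attained at a corner. At a corner with $j$ coordinates equal to $e^a$, its square is $\Gamma(j)$. The values $\Gamma(0)=\Gamma(n)=1/n$ are the smallest possible. Lemma 1 now gives $M_n(a)\ge1-\Gamma(m)$.

**Upper bound.** Read the shortlist $S$ as $r=\alpha\mathbf 1+\beta\mathbf 1_S$, where
$$
\alpha=\frac1{me^a+n-m},\qquad\beta=(e^a-1)\alpha .
$$
Then $r\in\Delta$ and $\|r\|^2=\Gamma(m)$. Put $\pi_i=P_q(i\in S)$ and $\pi^*=me^a\alpha$. Since $\alpha+\beta\pi^*=\Gamma(m)$, expanding the loss gives
$$
L(q)=1-\Gamma(m)-(1-\|q\|^2)+2\beta\sum_iq_i(\pi^*-\pi_i). \tag{13}
$$

Fix $i$, and let $W_j$ be the sum of $\exp(a\sum_{l\in U}q_l)$ over the $j$-element sets $U$ that omit $i$. Each such set of size $m-1$ can be extended in $n-m$ ways without using $i$, and each set of size $m$ arises $m$ times. An extension multiplies the weight by at most $e^{a(1-q_i)}$. Hence $mW_m\le(n-m)e^{a(1-q_i)}W_{m-1}$, and
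$$
\frac{\pi_i}{1-\pi_i}=\frac{e^{aq_i}W_{m-1}}{W_m}\ \ge\ \frac{\pi^*}{1-\pi^*}\,e^{-2a(1-q_i)} .
$$
The logistic function has slope at most $\frac14$, so $\pi^*-\pi_i\le\frac a2(1-q_i)$. Substituting in (13),
$$
L(q)\le1-\Gamma(m)-(1-a\beta)(1-\|q\|^2).
$$
Finally, $a\beta\le a(e^a-1)/(n+e^a-1)\le1$ by hypothesis. ∎

## Appendix D: Proof of Theorem 3

We first record the properties of $\Psi$. Its description as a maximum holds because a sum of squares increases when mass is added or is moved from a smaller entry to a larger one. So $\Psi$ is nondecreasing. Scaling a maximizer shows that
$$
\Psi(\theta\tau)\ge\theta^2\Psi(\tau)\qquad(0<\theta\le1), \tag{14}
$$
and hence $\Psi$ is continuous. For $\tau\le1$, let $z=1-J\tau\in[0,\tau)$. Then $\Psi(\tau)=\tau-z(\tau-z)$, which lies between $\tau-\tau^2/4$ and $\tau$.

**The lower bound in (3).** Let $\tau=\ell/a$ and $J=\lfloor1/\tau\rfloor$. Put $y_1=\dots=y_J=\tau$ and $y_{J+1}=1-J\tau$. Let $\rho$ be the law of
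$$
q=\sum_{j=1}^{J+1}y_j\,\mathbf e_{I_j},
$$
where the $I_j$ are independent and uniform on $\{1,\dots,n\}$.

The factor $e^{a\,q\cdot x}$ equals $\prod_je^{ay_jx_{I_j}}$. So after tilting, the $I_j$ remain independent, with probability vectors $\pi^{(j)}_i\propto e^{ay_jx_i}$. Since $ay_j\le\ell$,
$$
\|\pi^{(j)}\|^2\le\max_i\pi_i^{(j)}\le\frac{e^\ell}{n-1+e^\ell}.
$$
Therefore, for every $x$,
$$
V(\rho_x)=\sum_jy_j^2\big(1-\|\pi^{(j)}\|^2\big)\ge\frac{n-1}{n-1+e^\ell}\,\Psi(\tau),
$$
and Lemma 1 applies.

**The upper bound in (3).** Let $\epsilon=1/(e^\lambda-1)$ and $k=a/\lambda$. Use answers $p\in[0,1]^n$ with
$$
x_i(p)=\frac{\log(1+p_i/\epsilon)}{\lambda},\qquad \mu(dp)\propto\prod_j(p_j+\epsilon)^{k\epsilon-2}e^{-kp_j}\,dp .
$$
By (1) the coordinates are independent, and $p_j$ has density
$$
h(z)\propto(z+\epsilon)^{k(q_j+\epsilon)-2}e^{-kz},\qquad0\le z\le1. \tag{15}
$$
We integrate by parts, as in the identities of Stein and Hudson (see Hudson, 1978). Let $H(z)=(z+\epsilon)h(z)$. Then
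$$
H'(z)=-[1+k(z-q_j)]\,h(z), \tag{16}
$$
and so, for any $c\in[0,1]$,
$$
\frac d{dz}\big[(z-c)H(z)\big]=\big[c+\epsilon-k(z-c)(z-q_j)\big]h(z).
$$
The left side integrates to $(1-c)H(1)+cH(0)\ge0$. Hence
$$
k\,E\big[(p_j-c)(p_j-q_j)\big]\le c+\epsilon. \tag{17}
$$
Taking $c=q_j$ and summing over $j$ gives
$$
E\|p-q\|^2\le(1+n\epsilon)/k. \tag{18}
$$
Projecting $p$ onto $\Delta$ does not increase its distance to $q$, so this proves the bound.

**The limit (4).** Take $\ell=\log n-\log\log n$ in (3). By (14),
$$
M_n(a)\ge(1-o(1))\,\Psi\big((\log n)/a\big)
$$
uniformly in $a$.

For the reverse inequality, it suffices to treat any sequence with $n\to\infty$ along which $(\log n)/a$ converges to some $\tau\in[0,\infty]$. If $\tau=0$, use (3) with $e^\lambda=1+n\log n$. If $\tau\ge1$, use the constant reading $\mathbf 1/n$, whose loss is at most 1.

Suppose $0<\tau<1$, so that $a\to\infty$. Fix $\theta'>\theta>\tau$, choose $\delta\in(0,1)$ with $(1-\delta)\theta>\tau$, and put $b=(1-\delta)a$. An answer is a pair $(S,p)$, where $S$ is any set of cages and $p\in[0,1]^n$. Set
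$$
x_i=(1-\delta)\mathbf 1\{i\in S\}+\delta p_i,\qquad \mu(S,dp)\propto e^{-b\theta|S|-\delta a\|p\|^2/2}\,dp .
$$
Under (1), all the indicators $\mathbf 1\{i\in S\}$ and coordinates $p_i$ are independent. The odds that $i\in S$ are $e^{b(q_i-\theta)}$, and $E(p_i-q_i)^2\le1/(\delta a)$ by (8). Read the answer as the projection of $(p_i\mathbf 1\{i\in S\})_i$ onto $\Delta$. Then
$$
L(q)\le\frac{E|S|}{\delta a}+\sum_iq_i^2\,P_q(i\notin S).
$$

For the first term, convexity of the exponential gives
$$
P_q(i\in S)\le\min\{1,e^{b(q_i-\theta)}\}\le e^{-b\theta}+q_i/\theta .
$$
So $E|S|\le ne^{-b\theta}+1/\theta$, which is bounded by the choice of $\delta$. The first term thus tends to zero uniformly in $q$.

In the second term, the cages with $q_i\le\theta'$ contribute at most $\Psi(\theta')$. The others contribute at most $e^{-b(\theta'-\theta)}$, which tends to zero. Hence $\limsup M_n(a)\le\Psi(\theta')$. Letting $\theta'\downarrow\tau$ completes the proof. ∎

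## Appendix E: Proof of Theorem 4

Each term in braces in (5) lies in $[0,p_j]$, so their sum lies in $[0,\kappa]$. The remaining logarithm lies in $[0,\lambda]$. Hence $x_i\in[0,1]$. The expected payment satisfies
$$
(\lambda+\kappa)\,q\cdot x(p)=\kappa+\sum_j\big\{(q_j+\epsilon)\log(1+p_j/\epsilon)-p_j\big\}.
$$
The $j$th term is uniquely maximized at $p_j=q_j$, and $p=q$ is allowed because $\kappa\ge1$.

Put $k=a/(\lambda+\kappa)$. If $k\le\frac12$, then $L(q)\le2\le1/k$ and the claim follows. So assume $k>\frac12$. The report has the product law with marginals (15), conditioned on $\sum_jp_j\le\kappa$. We show that under the unconditioned law,
$$
Ep_j\le q_j+8\epsilon\lambda. \tag{19}
$$
We will use $\lambda\ge1$ and $\epsilon\lambda\le1$.

*Case 1: $k\epsilon\lambda>1$.* Inequality (17) with $c=0$ and Jensen's inequality give $Ep_j\,(Ep_j-q_j)\le\epsilon/k<\epsilon^2\lambda$. Hence $Ep_j\le q_j+\epsilon\sqrt\lambda$.

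*Case 2: $k\epsilon\lambda\le1$.* Integrating (16) gives $1+k(Ep_j-q_j)=H(0)-H(1)\le H(0)$. To bound $H(0)$, consider the probability density $h_0(z)=\epsilon(1+\epsilon)/(z+\epsilon)^2$ on $[0,1]$. Its mean is $\epsilon(1+\epsilon)\lambda-\epsilon\le\epsilon\lambda$. From (15),
$$
h(z)\ge\frac{H(0)}{1+\epsilon}\,h_0(z)\,e^{-kz}.
$$
Integrating and applying Jensen's inequality gives $H(0)\le(1+\epsilon)e^{k\epsilon\lambda}$. Therefore
$$
k(Ep_j-q_j)\le(1+\epsilon)e^{k\epsilon\lambda}-1\le(e-1)k\epsilon\lambda+e\epsilon\le8k\epsilon\lambda,
$$
where the last step uses $k\lambda>\frac12$. This proves (19).

Summing (19) gives $E\sum_jp_j\le1+8\lambda/\log n=O(1)$. By Markov's inequality, the conditioning event has probability $1-O(1/\kappa)$, uniformly in $a$ and $q$. Combining this with (18),
$$
L(q)\le\frac{(1+n\epsilon)(\lambda+\kappa)}{a\,\big(1-O(1/\kappa)\big)}=(1+o(1))\frac{\log n}{a}.\qquad∎
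$$
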